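# Hypergraph Clustering with Arbitrary Community Sizes via Localized Convex Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact recovery in the weighted $d$-uniform hypergraph stochastic block model with any number of communities, arbitrary sizes, and outliers. Lee, Kim and Chung gave a sufficient condition that compares the smallest community with the whole hypergraph. We give a polynomial-time algorithm that knows no model parameter and compares each community only with the nodes left after the larger ones are removed. It needs two conditions. The first is information-theoretically necessary up to a constant for every size profile, when the two edge densities are comparable and bounded away from one. The second is the Kesten–Stigum bound with its exact constant, which we match with a low-degree lower bound. When the large communities cover a small fraction of the nodes, the algorithm gains a further factor $\mathrm e$.

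## I. Introduction

Data that record interactions among groups of objects are naturally stored as weighted hypergraphs. To cluster such data is to find sets of nodes whose internal edges are unusually heavy. A standard benchmark is the weighted $d$-uniform hypergraph stochastic block model ($d$-WHSBM) [1], [2]. Its edge weights are independent, with mean $p$ inside a community and mean $q<p$ elsewhere. We ask when the communities can be recovered exactly in polynomial time if nothing is assumed about their number or balance.

### A. Main Contributions

The most general guarantee we know for this model is due to Lee, Kim and Chung [1, Theorem IV.1]. Their semidefinite program (SDP), suitably tuned, recovers all communities with probability $1-6n^{-11}$ if, for a large constant $c$,
$$s_{\min}^2\binom{s_{\min}-2}{d-2}^2(p-q)^2\ge c\binom{n-2}{d-2}\,p\,(s_{\min}\log n+n).\tag{1}$$
They leave the limits for general parameters open.

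Order the sizes as $s_1\ge\dots\ge s_k$, and put $n_a=n-s_1-\dots-s_{a-1}$ and $m(t)=\binom{t-1}{d-1}$. Our algorithm, *Localized Convex Relaxation* (LCR), succeeds if every $a$ satisfies
$$m(s_a)(p-q)^2\ge c_1\,p\log n_a,\tag{2}$$
$$\Lambda_a:=\frac{(d-1)\,m(s_a)^2(p-q)^2}{m(n_a)\,q(1-q)}\ge1+\epsilon.\tag{3}$$

These conditions follow from (1) and improve on it in four ways.

1. The number $n$ is replaced by $n_a$, so communities far smaller than $\sqrt n$ can be recovered.
2. The logarithmic term is smaller by a factor of order at least $(n/s_{\min})^{d-2}$. It now has a converse for every size profile (Theorem IV.2).
3. In the other term, $p$ becomes $q(1-q)$, and the unspecified constant becomes the Kesten–Stigum constant. This constant is optimal for low-degree polynomials (Theorem IV.3). It drops from $1$ to $1/\mathrm e$ when the large communities cover few of the nodes.
4. No tuning parameter, and no knowledge of $p$, $q$, $k$ or the sizes, is needed.

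The main new tool is a convex program that approximates a power of the similarity matrix by a matrix with short rows. Just above the spectral threshold, some row of the solution picks out a set of size $O(s_a)$ containing a constant fraction of the community. The SDP of [1] is then solved inside that set.

### B. Related Works

*1) Graph clustering.* Removing large clusters to expose small ones is an idea of Ailon, Chen and Xu [3]. Their assumption of a gap between sizes was removed in [4], [5]. The condition of Zurek and Chen [5] for a cluster of size $s$ is $s^2(p-q)^2\gtrsim pn\log n$. The Kesten–Stigum bound with many balanced communities is studied in [6]. For one community, the factor $\mathrm e$ and the use of trees to obtain it go back to [7], [8], [9].

*2) Hypergraph clustering.*

**Information-theoretic limits.** For a fixed number of communities of linear size, the exact recovery threshold is known with its constant [10], [11], [12]. We do not optimize $c_1$, so in that regime we match these results only in order.

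**Efficient algorithms and computational limits.** For fixed $k$, weak recovery is possible above the Kesten–Stigum bound [13], [14], and there is low-degree evidence that detection is hard below it [15]. The guarantees for growing $k$ in [16], [17], [18] require comparable sizes. Fu and Sohn [19] treat one community among outliers. They locate the low-degree threshold at $\Lambda_1=1/\mathrm e$, achieve almost exact recovery above it with known parameters, and ask about exact recovery. To our knowledge, exact recovery down to (3) was not known for $d\ge3$ and growing $k$, even with equal sizes.

**Techniques.** We analyze the SDP by Grothendieck's inequality, following Guédon and Vershynin [20]. Refinement by voting is standard [2], [16]. Gaussian comparison through Stahl's theorem [22] is Tropp's method [21], and our decomposition of the Gaussian model is that of [23]. The outlying eigenvalue we exploit is the one known for spiked Wigner matrices [24]. The low-degree bound starts from the cumulant inequality of Schramm and Wein [25].

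### C. Notations

The order $d\ge2$ is fixed, and constants may depend on it. We write $\|\cdot\|$ for the Euclidean and spectral norms, $B_{v*}$ for row $v$ of $B$, $\mathbf 1_S$ for an indicator vector, and $J$ for the all-one matrix. Edges are denoted by $e$ and Euler's number by $\mathrm e$. A *superlevel set* of a vector $x$ is a set $\{i:x_i\ge t\}$.

## II. Problem Setup

**Definition II.1 ($d$-WHSBM with outliers).** Let $C_1,\dots,C_k$ be disjoint subsets of $[n]$, called communities. Any other nodes are outliers. An edge $e\in\binom{[n]}d$ is *homogeneous* if it lies inside a community. We observe independent weights $W_e\in[0,1]$, with mean $p$ if $e$ is homogeneous and mean $q$ otherwise, where $0\le q<p\le1$.

We index the communities by decreasing size $s_a=|C_a|$, breaking ties by the smallest node. Put
$$V_a=[n]\setminus(C_1\cup\dots\cup C_{a-1}),\qquad n_a=|V_a|,\qquad \phi_a=\frac{\sum_{b\ge a}s_b^d}{n_as_a^{d-1}}.$$
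The number $\phi_a\le1$ measures how much of $V_a$ is covered by communities comparable to $C_a$. If $q=0$, we set $\Lambda_a=\infty$.

## III. Algorithm Description

LCR first draws independent $Y_e\sim\mathrm{Bernoulli}(W_e)$. Unconditionally, these are independent Bernoulli variables with mean $p$ or $q$.

**Definition III.1.** The *similarity matrix* $A[S]$ of a node set $S$ has zero diagonal and entries $A[S]_{ij}=\sum_{e:\{i,j\}\subseteq e\subseteq S}Y_e$. For $|T|\ge d$, let $\bar Y(v,T)$ be the average of $Y_{f\cup\{v\}}$ over all $(d-1)$-subsets $f$ of $T\setminus\{v\}$. Let $\bar Y(X,T)$ be the average of $\bar Y(v,T)$ over $v\in X$.

The algorithm works in rounds. A round on a set $V$ of $N$ nodes has four steps. The first two produce node sets, which we call *windows*.

*1) Spectral windows.* For $|S|\ge d$, let $P=I-J/|S|$, let $\bar a$ be the average off-diagonal entry of $A[S]$, and let $M=P(A[S]+\bar aI)P$. For each even $\ell$ with $2\le\ell\le|S|$ and each integer $j$ with $|j|\le|S|^2$, solve
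$$\min_B\ \|M^\ell-B\|\quad\text{subject to}\quad\|B_{v*}\|\le2^j\ \text{ for all }v\in S.\tag{4}$$
The family $\mathcal W(S)$ consists of:

- the set $S$;
- the connected components of the graphs $\{ij:A[S]_{ij}\ge t\}$, for all $t\ge1$;
- the superlevel sets of all rows of the computed solutions of (4).

Every member of $\mathcal W(V)$ is a window.

*2) Tree windows.* This step uses a fixed integer $h\ge2$. Put each node of $V$ in a set $R$ independently with probability $1/h$. For each $\hat q\in N^{-dh}\mathbb Z\cap[0,1]$ and each $v\in R$, compute
$$\sum_{\mathcal T}\prod_{e\in\mathcal T}(Y_e-\hat q).\tag{5}$$
Here $\mathcal T$ ranges over the hypertrees with $h$ edges that contain $v$ and have all other nodes in $V\setminus R$. (A hypertree with $h$ edges is a connected hypergraph on $(d-1)h+1$ nodes.) For each superlevel set $S\subseteq R$ of these scores with $|S|\ge d$, add the members of $\mathcal W(S)$ as windows.

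*3) Convex relaxation and voting.* For each window $S$ and each $\lambda\in N^{-d}\mathbb Z\cap[0,N^d]$, solve the SDP of [1] on $S$:
$$\max\ \langle A[S]-\lambda J,\mathbf X\rangle\quad\text{subject to}\quad\mathbf X\succeq0,\quad\mathbf X_{ii}=1,\quad\mathbf X_{ij}\ge0.\tag{6}$$
Each row $i$ of the solution gives a seed $\{j:\mathbf X_{ij}\ge1/2\}$. Take each seed $T$ with $|T|\ge d$ and each $t\in\{d,\dots,N\}$. Repeat $N$ times: replace $T$ by the $t$ nodes of $V$ with the largest $\bar Y(v,T)$. Put the result in a list $\mathcal L$.

*4) Selection.* Define
$$\delta_t=\sqrt{\frac{120\,d\log N}{m(t)}},\qquad \hat y=\max_{T\in\mathcal L}\Big(\sqrt{\bar Y(T,T)}-\delta_{|T|}\Big).$$
Call $T\in\mathcal L$ *admissible* if $\sqrt{\bar Y(v,T)}\ge\hat y-\delta_{|T|}$ for all $v\in T$. The round returns a largest admissible set, breaking ties by the smallest node.

**Algorithm 1 (LCR).** Start with $V=[n]$. Run a round on $V$, output the returned set, delete it from $V$, and repeat. Stop when $|V|<d$ or no set is admissible.

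**Remark III.1 (Running time).** For fixed $d$ and $h$, LCR solves polynomially many semidefinite programs of polynomial bit size. The proofs need only feasible points whose objective value is within $1$ of the optimum. Hence LCR runs in polynomial time, although the exponent is large.

## IV. Main Results

### A. Performance Analysis of LCR

**Theorem IV.1.** For every $d\ge2$ and $\epsilon\in(0,1)$ there are constants $h$ and $c_1$ with the following property. Let $r\le k$ and $s_r\ge d$. Suppose that each $a\le r$ satisfies (2) and at least one of

- **(a)** $\Lambda_a\ge1+\epsilon$;
- **(b)** $\Lambda_a\ge(1+\epsilon)/\mathrm e$, $\ \phi_a\le1/c_1$, and $s_a\ge n_a^{\epsilon}$.

Then, with probability at least $1-n_r^{-22}$, the first $r$ outputs of LCR are $C_1,\dots,C_r$. If (a) holds for all $a\le r$, Step 2 can be omitted.

The communities $C_{r+1},\dots,C_k$ need not be recoverable, and no gap between $s_r$ and $s_{r+1}$ is required.

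### B. Comparison with Literature

**Remark IV.1 (Condition (1) is a special case).** Write $s=s_{\min}$. We have
$$s\binom{s-2}{d-2}\le2(d-1)m(s),\qquad\binom{n-2}{d-2}\ge\binom{s-2}{d-2},\qquad n\binom{n-2}{d-2}\ge(d-1)m(n).$$
For large $c$, the first term of (1) therefore gives (2) for all $a$. The second gives $\Lambda_a\ge c/4$ and also $s\ge\sqrt n$. So Theorem IV.1 applies with $r=k$, and the failure probability is at most $n^{-11}$.

**Remark IV.2 (Size of the gain).** The table shows the requirements in three regimes without outliers. In its first row, $\Gamma=n^{d-1}(p-q)^2/p$.

| Regime | Condition (1) | Theorem IV.1 |
|---|---|---|
| $k$ equal sizes | $\Gamma\gtrsim k^{2d-3}\log n+k^{2d-2}$ | $\Gamma\gtrsim k^{d-1}\log n+k^{2d-2}q/p$ |
| Constant $p>q$ | $s_{\min}\gtrsim\sqrt n$ | $s_a\gtrsim\sqrt{n_a}$ for all $a$ |
| Sizes $n-2\sqrt n,\sqrt n,\sqrt n$ and $p=2q$ | $p\gtrsim1$ | $p\gtrsim n^{-(d-1)/2}\log n$ |

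### C. Statistical and Computational Limits

**Theorem IV.2 (Information-theoretic limit).**

1. If $\mathcal L$ is replaced by all subsets of $V$ with at least $d$ nodes, the conclusion of Theorem IV.1 holds under (2) alone.
2. Let the weights be binary with $0<q<p<1$. Fix any sizes, and an index $a$ with $n_a>s_a\ge\max(d,3)$. For every estimator there is a placement of the communities under which it finds the family of communities of size at least $s_a$ with probability at most
$$\frac1{\log(n_a-1)}\left(\frac{2m(s_a)(p-q)^2}{q(1-p)}+\log2\right).$$

Suppose that $p/q$ and $1/(1-p)$ are bounded. Then (2), for all $a$ with $n_a>s_a$, is the order-wise limit of exact recovery for every size profile. (If $n_k=s_k$, the last community is the complement of the others.) In this regime, that answers the question in [1, Remark IV.6].

If moreover $k$ is bounded and there are no outliers, then $n_a\le ks_a$, so (2) with a large constant implies (3). The statistical and polynomial-time limits then coincide in order. Both are $m(s_{k-1})(p-q)^2\asymp p\log s_{k-1}$.

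For the computational bound, let the weights be binary with $0<q<p<1$. Let each node independently join community $b$ with probability $\pi_b$, and be an outlier with the remaining probability. Let $x$ indicate that nodes $1$ and $2$ share a community, and put
$$\pi=\max_b\pi_b,\qquad\Lambda'=\frac{(n\pi^2)^{d-1}(p-q)^2}{(d-2)!\,q(1-p)}.$$

**Theorem IV.3 (Low-degree limit).** Fix $\epsilon>0$. Let $n^{-1/2+\epsilon}\le\pi\le1/2$ and $1\le D\le n^{\epsilon/10}$. Suppose that either

- **(i)** $\pi_1=\dots=\pi_k=1/k$ and $\Lambda'\le1$, or
- **(ii)** the $\pi_b$ are arbitrary and $D^3\Lambda'\to0$.

Then every polynomial $f$ of degree at most $D$ in the weights satisfies $\mathbb E(f-x)^2\ge\operatorname{Var}(x)-o(\pi^2)$.

By comparison, knowing one community with $\pi_b=\pi$ lowers the error by at least $\pi^2/4$. Indeed, the indicator that it contains both nodes has variance at most $\pi^2$ and covariance at least $\pi^2/2$ with $x$.

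**Remark IV.3 (Tightness).** If $p-q=o(1-q)$, then $\Lambda_1=(1+o(1))\Lambda'$ with high probability. Thus (i) matches the constant in (a), and [19, Theorem 2.2(a)] matches the constant in (b). Part (ii) shows that (3) is necessary up to a factor of about $D^3$ for every profile. It applies to each round, since edges meeting an already known community say nothing about the others.

These bounds are evidence of hardness and do not cover all polynomial-time algorithms. We claim no computational optimality when $s_a<\sqrt{n_a}$, where other statistics can beat (3) [6], [19].

## V. Model Extensions

### A. Partially Observed Hypergraphs

Suppose each weight is observed independently with probability $\beta$. As noted in [1], filling missing weights with zeros gives a $d$-WHSBM with means $\beta p$ and $\beta q$. Theorem IV.1 applies with these means, and $\beta$ need not be known.

### B. Planted Dense Subhypergraph

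For $k=1$ we have $\phi_1=s_1/n$, and Theorem IV.1 gives the following.

**Corollary V.1.** If $k=1$, $n^\epsilon\le s_1\le n/c_1$, $\Lambda_1\ge(1+\epsilon)/\mathrm e$ and (2) holds, then the first output of LCR is the planted set with probability at least $1-n^{-22}$.

This answers the exact recovery question of [19] in this range of sizes, under (2). Condition (2) is automatic if $p/q$ and $1/(1-q)$ are bounded and $(n/s_1)^{d-1}\gg\log n$.

## VI. Proof of Main Result

Fix a deterministic set $V$ of $N$ nodes and a community $C\subseteq V$ of size $s\ge d$. Only nodes and edges inside $V$ are considered. Put
$$\theta=(d-1)m(s)(p-q),\qquad\sigma^2=(d-1)m(N)q(1-q).$$
For $V=V_a$ and $C=C_a$ we have $\Lambda_a=\theta^2/\sigma^2$.

Asymptotic notation refers to sequences of instances with $\theta/\log N\to\infty$, which forces $s,N\to\infty$. An event holds *with very high probability* (w.v.h.p.) if it fails with probability $O(N^{-K})$ for every fixed $K$. A random quantity is $o(1)$ w.v.h.p. if, for each fixed $\eta>0$, its modulus is at most $\eta$ w.v.h.p.

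### A. Concentration Bounds

Generate the edges from independent uniform variables $\upsilon_e\in[0,1]$. Let $Y_e^0$ indicate $\upsilon_e\le q$. Let $Y^1_e$ indicate that $e$ is homogeneous and $q<\upsilon_e\le p$. Then $Y=Y^0+Y^1$, and correspondingly $A:=A[V]=A^0+A^1$. Write $P=I-J/N$.

**Theorem VI.1.** If $\theta/\log N\to\infty$ and $\sigma\le\theta$, then w.v.h.p.
$$\|P(A^0-\mathbb EA^0)P\|\le2\sigma+o(\theta),\qquad\|A^0-\mathbb EA^0\|=O(\theta).$$

The next bound holds for all sets at once, so it can be applied to sets chosen from the data. Expectations are always computed with the sets held fixed. Let $\operatorname{cx}(T)=\min\{|T|,\min_b|T\triangle C_b|\}$.

**Lemma VI.1.** With probability $1-O(N^{-30})$, the following hold. For all $X\ne\emptyset$ and $|T|\ge d$,
$$\Big|\sqrt{\bar Y(X,T)}-\sqrt{\mathbb E\bar Y(X,T)}\Big|^2\le\frac{|X|+\operatorname{cx}(T)}{3|X|}\,\delta_{|T|}^2.\tag{7}$$
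For all $X,X'\subseteq S\subseteq V$,
$$\big|\mathbf 1_X^\top(A[S]-\mathbb EA[S])\mathbf 1_{X'}\big|=O\Big(\sqrt{p|S|^{d+1}\log N}+|S|\log N\Big).\tag{8}$$

### B. Existence of Windows

Call $S$ a *$\gamma$-window* for $C$ if $|S\cap C|\ge\gamma s$ and $|S|\le s/\gamma$.

**Lemma VI.2.** For all $\epsilon>0$ and $K\ge1$ there is $\gamma>0$ with the following property. Suppose that all communities have at most $Ks$ nodes, $\theta\ge\gamma^{-1}\log N$, and $\theta^2\ge(1+\epsilon)\sigma^2$. Then $\mathcal W(V)$ contains a $\gamma$-window for $C$ with probability at least $1-N^{-K}$.

**Lemma VI.3.** For each $\epsilon\in(0,1)$ there are $h$ and $\gamma>0$ with the following property. Suppose that $C$ is a largest community and
$$\frac{\theta}{\log N}\to\infty,\qquad\theta^2\ge\frac{1+\epsilon}{\mathrm e}\,\sigma^2,\qquad s\ge N^\epsilon,\qquad\phi:=\frac{\sum_bs_b^d}{Ns^{d-1}}\to0.$$
Then Step 2 produces a $\gamma$-window for $C$ with probability $1-O(N^{-30})$.

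These four statements are proved in Appendices C and D.

### C. Proof of Theorem IV.1

Take $h$ from Lemma VI.3. It suffices to show that, for large $c_1$, a round on the deterministic set $V=V_a$ returns $C=C_a$ with probability at least $1-N^{-24}$. Indeed, the $n_a$ are distinct integers, so $\sum_{a\le r}n_a^{-24}\le n_r^{-22}$.

If no $c_1$ works, take a sequence of counterexamples with $c_1\to\infty$. We may assume that (a) holds throughout or that (b) does. By (2),
$$\theta/\log N\to\infty,\qquad\delta_s\sqrt p=o(p-q),\qquad\delta_s=o(\sqrt p).$$
With probability $1-O(N^{-30})$, the bounds (7) and (8) hold and some window $S$ is a $\gamma$-window, for a fixed $\gamma>0$. We show that on this event the round returns $C$ for all late terms of the sequence, which is a contradiction.

We use two facts. First, (7) gives
$$\bar Y(X,T)=\mathbb E\bar Y(X,T)+o(p-q)\quad\text{if }|T|=\Omega(s)\text{ and }\operatorname{cx}(T)=O(|X|).\tag{9}$$
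Second, call $T$ *pure for $C_b$* if $|T|\ge d$ and $|T\setminus C_b|\le|T|/(10d)$. A uniform $(d-1)$-subset of $T\setminus\{v\}$ then lies inside $C_b$ with probability at least $0.9$. Hence
$$\mathbb E\bar Y(v,T)\ \begin{cases}\ge p-0.1(p-q),&v\in C_b,\\ \le q+0.1(p-q),&v\notin C_b.\end{cases}\tag{10}$$

*1) The SDP gives a pure seed.* Let $\bar A=\mathbb EA[S]$, $\lambda_0=q\binom{|S|-2}{d-2}$ and $\Delta=(p-q)\binom{|S\cap C|-2}{d-2}$. For $i\in S\cap C$ and $j\ne i$, the entry $\bar A_{ij}$ is $\lambda_0+\Delta$ if $j\in C$ and $\lambda_0$ otherwise. By (2), $\Delta\ge p-q\ge2N^{-d}$. So the grid contains some $\lambda\in[\lambda_0+\Delta/4,\lambda_0+3\Delta/4]$.

Let $\mathbf X^\circ_{ij}$ be $1$ if $i=j$ or $\bar A_{ij}>\lambda$, and $0$ otherwise. This is the matrix of a partition of $S$ into some of the sets $S\cap C_b$ and singletons, so it is feasible for (6). The computed solution $\mathbf X$ satisfies
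$$\sum_{i\ne j}|\bar A_{ij}-\lambda|\,|\mathbf X^\circ_{ij}-\mathbf X_{ij}|=\langle\bar A-\lambda J,\mathbf X^\circ-\mathbf X\rangle\le\langle A[S]-\bar A,\mathbf X-\mathbf X^\circ\rangle+1.$$

Grothendieck's inequality gives $|\langle E,\mathbf X\rangle|\le8\max_{X,X'}|\mathbf 1_X^\top E\mathbf 1_{X'}|$ for any matrix $E$ and any $\mathbf X\succeq0$ with unit diagonal [20]. By (8) and (2), the right side above is therefore $o((p-q)s^d)=o(\Delta s^2)$.

In the rows $i\in S\cap C$ we have $|\bar A_{ij}-\lambda|\ge\Delta/4$. One of these rows thus has $\sum_j|\mathbf X^\circ_{ij}-\mathbf X_{ij}|=o(s)$. Its seed differs from $S\cap C$ in $o(s)$ nodes, so it is pure for $C$ and has size $\Theta(s)$.

*2) Voting gives $C$.* Take $t=s$. Suppose $T$ is pure for $C$ and has size $\Theta(s)$, and let $T'$ be its update. The sets $X=C\setminus T'$ and $X'=T'\setminus C$ have a common size $i$. If $i\ge1$, then $\bar Y(X,T)\le\bar Y(X',T)$. By (9) and (10), this is impossible when $\operatorname{cx}(T)=O(i)$.

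For the seed, $\operatorname{cx}(T)\le s/\gamma$, so $i<s/(10d)$ and $T'$ is pure. In later iterations $|T|=s$ and $\operatorname{cx}(T)\le2|T\setminus C|$, so $i\le|T\setminus C|/2$. The iteration therefore reaches $C$ and stays there. Hence $C\in\mathcal L$.

*3) Selection returns $C$.* Taking $X=T$ in (7) and using $C\in\mathcal L$, we get $\sqrt p-2\delta_s\le\hat y\le\sqrt p$. Taking $X=\{v\}$ and $T=C$ then shows that $C$ is admissible.

Let $T$ be admissible with $|T|\ge s$. Then
$$\bar Y(v,T)\ge(\sqrt p-3\delta_s)^2=p-o(p-q)\quad\text{for all }v\in T.\tag{11}$$
By (9) with $X=T$, a fraction $1-o(1)$ of the edges inside $T$ are homogeneous. This fraction is at most the probability that two random distinct nodes of $T$ share a community, which is at most $\max_b|T\cap C_b|/|T|$. So $T$ is pure for some $C_b$.

Put $X=T\setminus C_b$. Since $|T|\ge s\ge s_b$, we have $\operatorname{cx}(T)\le2|X|$. If $X\ne\emptyset$, then (9) and (10) contradict (11). Hence $T=C_b$ and $s_b=s$, and the tie-breaking rule returns $C$. ∎

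## VII. Conclusion

Solving the convex relaxation on suitably chosen windows gives exact recovery down to the Kesten–Stigum bound for arbitrary community sizes. Two constants remain undetermined: the best $c_1$ in (2), and the computational threshold when $\phi_a$ is bounded away from both $0$ and $1$.

## Appendix A: Proof of Theorem IV.2

The proof of Theorem IV.1 uses (a) and (b) only to obtain $C\in\mathcal L$. This proves part 1.

For part 2, fix a reference placement. For each $v\in C_a$ and $w\in V_a\setminus C_a$, form an alternative by exchanging $v$ and $w$. There are $s_a(n_a-s_a)\ge n_a-1$ alternatives. A correct output identifies $(v,w)$, because $(C_a\setminus\{v\})\cup\{w\}$ is its only member with at least two nodes in $C_a$.

An exchange turns at most $2m(s_a)$ homogeneous edges into non-homogeneous ones, and equally many the other way. The Kullback–Leibler divergence of an alternative from the reference is therefore at most
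$$2m(s_a)(p-q)\log\frac{p(1-q)}{q(1-p)}\le\frac{2m(s_a)(p-q)^2}{q(1-p)}.$$
Fano's inequality gives the claim. ∎

## Appendix B: Proof of Theorem IV.3

Let $I_e$ indicate that $e$ lies in one community. Treat $e_0=\{1,2\}$ as an extra edge, so that $x=I_{e_0}$. Given the labels, the weights are independent Bernoulli variables with means $q+(p-q)I_e\in[q,p]$. For such observations, Schramm and Wein [25, Sections 2.3 and 2.5] prove
$$\operatorname{Var}(x)-\mathbb E(f-x)^2\le\sum_{1\le|\alpha|\le D}\left(\frac{(p-q)^2}{q(1-p)}\right)^{|\alpha|}\kappa_\alpha^2.\tag{12}$$
Here $\alpha$ ranges over sets of edges, and $\kappa_\alpha$ is the joint cumulant of the $I_e$ with $e\in\bar\alpha:=\alpha\sqcup\{e_0\}$. (They take $x$ to be a function of the means. Replacing $x$ by its conditional expectation given the means changes neither $\mathbb E[fx]$ nor the cumulants.) Summing over partitions $\mathcal P$ of $\bar\alpha$,
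$$\kappa_\alpha=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\prod_{\mathcal B\in\mathcal P}\mathbb E\prod_{e\in\mathcal B}I_e.\tag{13}$$

By independence, $\kappa_\alpha=0$ unless $\bar\alpha$ is connected. Let $l=|\alpha|$, write the number of nodes of $\bar\alpha$ as $v=2+(d-1)l-t$, and put $Q=d(D+1)$. Any $w$ given nodes share a community with probability at most $\pi^{w-1}$. The components of the blocks of $\mathcal P$ together form the connected hypergraph $\bar\alpha$. So each product of expectations in (13) is at most $\pi^{v-1}$.

*Case (ii).* We have $\sum_{\mathcal P}(|\mathcal P|-1)!\le(l+1)^l$, so $|\kappa_\alpha|\le Q^l\pi^{v-1}$.

To count the sets $\alpha$, reveal their edges one at a time, with nodes $1$ and $2$ initially *old*. Each edge is entered at an old node and contains $j\ge0$ further old nodes. The values of $j$ sum to $t$, so there are at most $Q^t$ sequences of them. A step has at most $Qn^{d-1}/(d-2)!$ choices if $j=0$, and at most $Q^{j+1}n^{d-1-j}$ otherwise. The number of sets $\alpha$ is therefore at most
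$$Q^l\left(\frac{n^{d-1}}{(d-2)!}\right)^l\left(\frac{d!\,Q^3}n\right)^t.\tag{14}$$
Hence (12) is at most
$$\pi^2\sum_{l\ge1}(Q^3\Lambda')^l\sum_{t\ge0}\left(\frac{d!\,Q^3}{n\pi^2}\right)^t=o(\pi^2).$$

*Case (i).* With uniform labels, $I_e$ is independent of the indicators of any family whose union meets $e$ in at most one node. We may thus assume that every edge of $\bar\alpha$ has at least two nodes of degree at least two.

Enter the first edge at node $1$. After a step with $j=0$, choose a new node of degree at least two as the *exit*, and enter the next edge there. After a step with $j\ge1$, *restart* at any old node of an unused edge, if one remains. The last step has $j\ge1$, so $t\ge1$. A step with $j=0$ now has at most $n\binom n{d-2}$ choices, including its exit. So (14) holds without the factor $Q^l$.

Cumulants of order at least two are unchanged by shifts, so we may center each $I_e$ in (13). As the indicator of a subgroup of $\mathbb Z_k^n$, the function $I_e$ has nonnegative Fourier coefficients, and centering removes the trivial one. Each centered moment therefore lies between $0$ and the uncentered one. It vanishes if some edge meets the rest of its block in at most one node.

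Call a revealed edge *plain* if it has $j=0$ and none of its new nodes is later a restart node or one of the $j$ further old nodes of a step. There are at most $t$ steps with $j\ge1$ and at most $2t$ such later uses. Counting $e_0$, at most $3t+1$ edges are not plain.

A plain edge meets other edges only at its entry and exit, and its exit lies only in it and the next edge. In a nonzero term, these two edges must share a block. A contributing ordered partition is thus determined by the block indices of the non-plain edges. This gives $|\kappa_\alpha|\le Q^{3t+1}\pi^{v-1}$.

Hence (12) is at most
$$\pi^2Q^2\sum_{l=1}^D(\Lambda')^l\sum_{t\ge1}\left(\frac{d!\,Q^9}{n\pi^2}\right)^t=O(Q^{12}/n)=o(\pi^2).\qquad∎$$

## Appendix C: Proof of Theorem VI.1

Put $\nu=q(1-q)$ and $b=\binom{N-2}{d-2}$, so that $\sigma^2=(N-1)b\nu$. Let $\xi_e=Y_e^0-q$ and $M_e=\mathbf 1_e\mathbf 1_e^\top-\operatorname{diag}(\mathbf 1_e)$. Then $A^0-\mathbb EA^0=\sum_e\xi_eM_e$. Fix a sign and $\Pi\in\{I,P\}$, and let $F_e=\pm\Pi M_e\Pi$. Let $G=\sum_eg_eF_e$ with independent standard Gaussians $g_e$.

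*1) Comparison.* Stahl's theorem [22] states that, for symmetric $H$ and $F$, there is a positive measure $\mu$ on $[\lambda_{\min}(F),\lambda_{\max}(F)]$ such that $\operatorname{tr}\exp(H+yF)=\int\mathrm e^{yx}\,d\mu(x)$ for all real $y$.

Let $0<t\le1/d$ and $\kappa^2=\nu(1+td)$. For $|x|\le d$,
$$\mathbb E\,\mathrm e^{tx\xi_e}\le1+\nu(\mathrm e^{t|x|}-1-t|x|)\le\mathrm e^{\kappa^2t^2x^2/2}=\mathbb E\,\mathrm e^{tx\kappa g_e}.$$
Since $\|F_e\|\le d$, we can replace the $\xi_e$ by $\kappa g_e$ one at a time. This yields
$$\mathbb E\operatorname{tr}\exp\Big(t\sum_e\xi_eF_e\Big)\le\mathbb E\operatorname{tr}\exp(t\kappa G).$$

By Cauchy–Schwarz, $\sum_e(z^\top M_ez)^2\le d^2b$ whenever $\|z\|\le1$. So $\lambda_{\max}(G)$ is $d\sqrt b$-Lipschitz in $(g_e)$. Gaussian concentration and Markov's inequality give, with probability at least $1-N^{-K}$,
$$\lambda_{\max}\Big(\sum_e\xi_eF_e\Big)\le\kappa\,\mathbb E\lambda_{\max}(G)+\frac{t\kappa^2d^2b}2+\frac{(K+1)\log N}t.$$
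Choose $t=\min\{\sqrt{\log N/\theta},\sqrt N/\theta\}$, which tends to $0$. Since $\nu b\le\theta^2/(N-1)$, the last two terms are $o(\theta)$.

*2) The Gaussian model.* Comparing covariances shows that the off-diagonal entries of $\sum_eg_eM_e$ have the joint law of
$$\alpha_2G'_{ij}+\alpha_3(g_i+g_j)+\alpha_4g_0,\qquad\alpha_u^2=\binom{N-4}{d-u}.$$
Here $G'$ is symmetric with zero diagonal, and all the Gaussians are independent and standard. We have $\alpha_2^2\le b$, $\alpha_3^2=O(b/N)$, $\alpha_4^2=O(b/N^2)$, and the standard bound $\mathbb E\lambda_{\max}(G')\le2\sqrt N$.

For $\Pi=I$, this gives $\mathbb E\lambda_{\max}(G)=O(\sqrt{bN})$. For $\Pi=P$, the matrix $\pm G$ has the law of $P(\alpha_2G'-2\alpha_3\operatorname{diag}(g_i)-\alpha_4g_0I)P$. Hence $\mathbb E\lambda_{\max}(G)\le(2+o(1))\sqrt{bN}$. Both claims follow. ∎

## Appendix D: Proof of Technical Lemmas

### A. Proof of Lemma VI.1

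Let $\Sigma$ be a sum of independent variables in $[0,\beta]$, with mean $\mu$. The Chernoff bound and the inequality $y\log(y/\mu)-y+\mu\ge(\sqrt y-\sqrt\mu)^2$ give
$$\mathbb P\{|\sqrt\Sigma-\sqrt\mu|\ge x\}\le2\mathrm e^{-x^2/\beta}.$$

For $\Sigma=\bar Y(X,T)$ we can take $\beta=d/(|X|m(|T|))$. A pair with $|X|=i$ and $\operatorname{cx}(T)=j$ then violates (7) with probability at most $2N^{-40(i+j)}$. There are at most $N^{i+j+2}$ such pairs. Summing over $i\ge1$ and $j\ge0$ proves (7).

For $\Sigma=\mathbf 1_X^\top A[S]\mathbf 1_{X'}$ we have $\beta=d^2$ and $\mu\le p|S|^d$. Take $x^2=40d^2|S|\log N$, and sum over the at most $(4N)^{|S|}$ triples of each size. The bound $|\Sigma-\mu|\le x(2\sqrt\mu+x)$ gives (8). ∎

### B. A Counting Lemma

In this subsection, assume that $\sigma^2\le3\theta^2$ and that no community has more than $s$ nodes. Everything also applies to $Y^0$, which is the model without communities.

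For a sequence of edges $w=(e_1,\dots,e_j)$, put $\chi_w=\theta^{-j}\prod_i(Y_{e_i}-q)$. For $i\ge1$,
$$|\mathbb E(Y_e-q)^i|\le(p-q)\,\mathbb 1\{e\text{ homogeneous}\}+q(1-q)\,\mathbb 1\{i\ge2\}.\tag{15}$$
So the expectation of a product of $\chi_w$'s of total length $j$ is bounded in modulus by $\theta^{-j}$ times a sum over colorings of its distinct edges. A *red* edge must be homogeneous and has weight $p-q$. A *blue* edge must occur at least twice and has weight $q(1-q)$. A *pattern* is an isomorphism class of such colored configurations.

Suppose one node of an edge has been placed. Summing its weight over the placements of its other nodes gives at most $s^{d-1}(p-q)\le K_d\theta$ if it is red, and at most $N^{d-1}q(1-q)\le K_d\theta^2$ if it is blue. Here $K_d\ge1$ depends only on $d$. Consequently:

**(∗)** Once one node of each connected component is placed, a pattern contributes at most $K_d^j$. It contributes at most $K_d^j/\theta$ if some blue edge occurs more than twice.

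**Lemma D.1.** Fix $j$, and let $R\subseteq V$ be deterministic with $|R|\ge N^{\Omega(1)}$. For $v\in R$, let $F_v$ be a sum of terms $\chi_w$, each repeated $O(1)$ times. Suppose each such $w$ has length $j$ and a connected union containing $v$. Then $|R|^{-1}\sum_{v\in R}(F_v-\mathbb EF_v)=o(1)$ w.v.h.p.

*Proof.* Expand the central moment of order $2u$ into terms $\mathbb E\prod_{i=1}^{2u}(\chi_{w_i}-\mathbb E\chi_{w_i})$. A term vanishes unless each $w_i$ shares an edge with another. In that case the union has at most $u$ components, each containing a node of $R$.

Multiplying out gives $4^u$ products of edge moments. All these moments have modulus at most $1$, so we may keep one for each distinct edge and apply (15). By (∗), the central moment is $O(|R|^{-u})$. Apply Markov's inequality with $u$ large. ∎

### C. Proof of Lemma VI.2

If the lemma fails, there is a sequence of counterexamples with $\gamma\to0$, so $\theta/\log N\to\infty$. It suffices to find a subsequence and a fixed $\gamma_0>0$ for which $\mathcal W(V)$ contains a $\gamma_0$-window with probability $1-O(N^{-K-1})$. Passing to a subsequence, we may assume that $\sigma/\theta\to\rho<1$ and that one of the three cases below holds.

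Give $C$ the index $1$, and treat communities with fewer than $d$ nodes as outliers. Put
$$\omega_b^2=\frac{m(s_b)}{m(s)\,s_b}=O(1/s),\qquad\omega_1^2=1/s.$$
The matrix $\mathbb EA^1/\theta$ is block diagonal, with blocks $\frac{m(s_b)}{m(s)(s_b-1)}(J-I)$. With $M_e$ as in Appendix C, we have $M_e^2\preceq d^2\operatorname{diag}(\mathbf 1_e)$. So $A^1$ has matrix variance $O(\theta)$, and the matrix Bernstein inequality gives, w.v.h.p.,
$$\Big\|A^1/\theta-\sum_b\omega_b^2\mathbf 1_{C_b}\mathbf 1_{C_b}^\top\Big\|=o(1).\tag{16}$$

**Case 1: $s=\Omega(N)$.** The set $V$ itself is a suitable window.

**Case 2: $s=O(\log N)$.** Since $1-q\ge p-q$,
$$\mathbb EA^0_{ij}=\frac{\sigma^2}{(N-1)(1-q)}\le\frac{d^2m(s)^2}{N-1}\le N^{-1/2}.$$
So, with probability at least $1-N^{-K-1}$, all entries of $A^0$ are below $t=\lceil2K\rceil+6$. The graph $\{ij:A_{ij}\ge t\}$ then has no edge leaving $C$.

Suppose all its components inside $C$ had fewer than $s/3$ nodes. We could then split $C$ into parts $X,X'$ of size at least $s/3$ with $\mathbf 1_X^\top A\mathbf 1_{X'}\le ts^2$. But (16) gives $\mathbf 1_X^\top A\mathbf 1_{X'}\ge\theta s/10\gg s^2$. So some component is a $1/3$-window.

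**Case 3: $\log N\ll s\ll N$.** Let $M$ be the matrix of Step 1 for $S=V$, and let $u=\mathbf 1_C/\sqrt s$. Since $1+\rho^2>2\rho$, we can fix an even $\ell\ge2$ with
$$\eta:=(1-\rho^2)(1+\rho^2)^\ell\ge8(2\rho)^\ell.$$
We will show that the following hold w.v.h.p.

- **(P1)** $u^\top(M/\theta)^\ell u\ge\eta-o(1)$.
- **(P2)** Some matrix with all rows of norm $O(s^{-1/2})$ is within $\eta/4+o(1)$ of $(M/\theta)^\ell$ in spectral norm.

*These properties give a window.* By (P2), for a suitable $j$ the solution $B$ of (4) satisfies $\|M^\ell-B\|\le(\eta/4+o(1))\theta^\ell$, and the rows of $B/\theta^\ell$ have norm at most $K_1/\sqrt s$ for a constant $K_1$. By (P1), $u^\top Bu\ge\eta\theta^\ell/2$. Hence some row $z$ of $B/\theta^\ell$ has $\sum_{i\in C}z_i\ge\eta/2$.

Let $S=\{i:z_i\ge\eta/(4s)\}$. The norm bound gives $|S|\le16K_1^2s/\eta^2$. Also
$$\eta/4\le\sum_{i\in S\cap C}z_i\le K_1\sqrt{|S\cap C|/s}.$$
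So $S$ is an $\eta^2/(16K_1^2)$-window. It remains to prove (P1) and (P2).

*1) Reduction to independent labels.* The probabilities of (P1) and (P2) do not depend on the placement of the communities. We may therefore place them at random, independently of $(\upsilon_e)$.

Let $s_0=\sqrt{s\log N}$ and $\zeta=(\log N/s_0)^{1/3}\to0$. For the indices $b$ with $s_b\ge s_0$, give each node independently the label $b$ with probability $\pi_b=(1-\zeta)s_b/N$. Other nodes receive no label. Since $\zeta^2s_0\gg\log N$, w.v.h.p. every label class $C_b'$ has size in $[(1-2\zeta)s_b,s_b]$. On this event, choose a placement with $C_b\supseteq C'_b$ for all these $b$. Otherwise choose any placement.

Let $U$ have columns $\omega_b\mathbf 1_{C_b'}$. Its rows are i.i.d. and have norm $O(s^{-1/2})$. It is independent of
$$Z=P(A^0-\mathbb EA^0)P/\theta.$$
W.v.h.p. $\|U\|=O(1)$, and $\|Z\|\le2\rho+o(1)$ by Theorem VI.1. The sum in (16) differs from $UU^\top$ by $O(\sqrt\zeta+s_0/s)=o(1)$ in norm. Moreover,
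$$P(\mathbb EA^0)P=-q\tbinom{N-2}{d-2}P,\qquad\Big|\bar a-q\tbinom{N-2}{d-2}\Big|\le\frac{\|A-\mathbb EA^0\|}{N-1}=o(\theta).$$
Therefore, w.v.h.p.,
$$\|M/\theta-L\|=o(1),\qquad L:=Z+PUU^\top P.\tag{17}$$

We use Talagrand's inequality [26] in the following form. A convex $1$-Lipschitz function of independent vectors of norm at most $r$ deviates from its median by $x$ or more with probability at most $4\exp(-x^2/(16r^2))$. Since $s\gg\log N$, every nonnegative convex function $\psi$ that is $O(1)$-Lipschitz in Frobenius norm satisfies
$$\psi(U)=(\mathbb E\psi(U)^2)^{1/2}+o(1)\quad\text{w.v.h.p.}\tag{18}$$

In the next two steps, condition on $Z$ with $\|Z\|\le3$, fix $j\le\ell$, and let $H=Z^jP$. Then $H$ is symmetric, $H\mathbf 1=0$ and $\|H\|=O(1)$.

*2) Proof of (P2).* The vectors $\xi_i=\sqrt s(U_{i*}-\mathbb EU_{i*})$ are bounded and centered. Their covariance matrix $\Sigma$ satisfies $\Sigma\preceq O(1)\operatorname{diag}(\pi_b)$, so $\|\Sigma\|_F^2=O(s/N)$. As $H\mathbf 1=0$,
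$$y_v^2:=s\|(HU)_{v*}\|^2=\sum_iH_{vi}^2\|\xi_i\|^2+Q_v,\qquad Q_v=\sum_{i\ne i'}H_{vi}H_{vi'}\langle\xi_i,\xi_{i'}\rangle.$$
The first sum is $O(1)$, and $\mathbb EQ_v^2\le2\|H\|^4\|\Sigma\|_F^2=O(s/N)$. For a large constant $K_2$, it follows that $(y_v-K_2)_+\le|Q_v|/(2K_2)$.

Let $\psi(U)$ be the Frobenius distance from $HU$ to the convex set of matrices whose rows have norm at most $K_2/\sqrt s$. Then
$$\mathbb E\psi(U)^2=\frac1s\sum_v\mathbb E(y_v-K_2)_+^2=O(K_2^{-2}).$$
By (18), $\psi(U)=O(1/K_2)$ w.v.h.p. Now telescope:
$$L^\ell-Z^\ell=\sum_{j=0}^{\ell-1}(Z^jPU)\,(U^\top PL^{\ell-1-j}).$$
Replace each $Z^jPU$ by its nearest point in the convex set. The right factors have bounded spectral norm, so the resulting matrix has rows of norm $O(s^{-1/2})$. For large $K_2$ it is within $\eta/8$ of $L^\ell-Z^\ell$. Together with $\|Z^\ell\|\le\eta/8+o(1)$ and (17), this proves (P2).

*3) The other communities do not interfere.* Let $u'=\mathbf 1_{C_1'}/\sqrt s$ be the first column of $U$, and let $\tau_j=\operatorname{tr}(Z^jP)/N$. We claim that w.v.h.p.
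$$\|U^\top Hu'-(\tau_j,0,\dots,0)^\top\|=o(1).\tag{19}$$

For the first coordinate, write $H=H_+-H_-$ with $H_\pm$ its positive and negative parts. Since $H_\pm\mathbf 1=0$,
$$\mathbb E\|H_\pm^{1/2}u'\|^2=\frac{\pi_1(1-\pi_1)}s\operatorname{tr}H_\pm=\frac{\operatorname{tr}H_\pm}N+o(1).$$
Then (18) gives $u'^\top Hu'=\tau_j+o(1)$.

For the other coordinates, condition also on $C_1'$ with $|C_1'|\le s$, and put $z=Hu'$. These coordinates form the vector $\sum_{i\notin C_1'}z_iU_{i*}$. The rows involved are i.i.d., with a mean of squared norm $O(s^{-1}\sum_b\pi_b^2)=O(1/N)$. Also
$$\Big|\sum_{i\notin C_1'}z_i\Big|=\Big|\sum_{i\in C_1'}z_i\Big|=O(\sqrt s).$$
So the vector has expected squared norm $O(s/N+1/s)=o(1)$. Applying (18) conditionally proves (19).

*4) Traces.* Let $\tau_j^*$ be $0$ for odd $j$ and $\rho^j\mathrm{Cat}_{j/2}$ for even $j$, where $\mathrm{Cat}_i$ is the Catalan number. We claim that $\tau_j\ge\tau_j^*-o(1)$ w.v.h.p.

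Let $Z_0=(A^0-\mathbb EA^0)/\theta$. The difference $Z_0^j-Z^jP$ has bounded rank, and bounded norm by Theorem VI.1. So $\tau_j=N^{-1}\operatorname{tr}Z_0^j+o(1)$. By Lemma D.1 for $Y^0$, it suffices to bound the expected trace from below.

Expand the trace over closed walks. Walks using some edge exactly once contribute zero. By (∗), walks using some edge more than twice contribute $o(N)$. All remaining terms are nonnegative, which settles odd $j$.

For $j=2i$, the remaining terms include the contour walks of rooted plane trees with $i$ edges, each edge enlarged by $d-2$ fresh nodes. There are $(1-o(1))\mathrm{Cat}_iN^{i+1}\binom{N-2}{d-2}^i$ of these. Each has weight $(q(1-q)/\theta^2)^i$. This proves the claim.

*5) Proof of (P1).* Let $x=Pu'$. Since $s\ll N$, we have $\|x-u\|=o(1)$. By (19),
$$LZ^jx=Z^{j+1}x+\tau_jx+o(1),\qquad x^\top Z^jx=\tau_j+o(1),$$
where the first error is in Euclidean norm. Iterating gives $x^\top L^\ell x=\varphi(\tau_0,\dots,\tau_\ell)+o(1)$. Here $\varphi$ is a polynomial with nonnegative coefficients that depends only on $\ell$. The $\tau_j$ are bounded, so step 4 gives $x^\top L^\ell x\ge\varphi(\tau^*)-o(1)$.

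To evaluate $\varphi(\tau^*)$, let $\mathcal J$ be the adjacency operator of the path on $\{0,1,2,\dots\}$, and let $x_0$ be the unit vector at $0$. The same two relations hold exactly for $\rho\mathcal J$, $x_0$ and $L^*=\rho\mathcal J+x_0x_0^\top$, with moments $\tau_j^*$. Hence $\varphi(\tau^*)=x_0^\top(L^*)^\ell x_0$.

The vector $\sqrt{1-\rho^2}\,(1,\rho,\rho^2,\dots)$ is a unit eigenvector of $L^*$ with eigenvalue $1+\rho^2$. Since $\ell$ is even, $\varphi(\tau^*)\ge\eta$. With (17), this proves (P1). ∎

### D. Proof of Lemma VI.3

Condition on the set $R$ of Step 2. W.v.h.p. $|R|\sim N/h$ and $|R\cap C|\sim s/h$. Let $f_v$ be $\theta^{-h}$ times the score (5) with $\hat q=q$.

The number of hypertrees on $w=(d-1)h+1$ labeled nodes is $(w-1)!\,w^{h-1}/\big(h!\,((d-1)!)^h\big)$ [27]. Put
$$t_h=\frac{w^{h-1}(1-1/h)^{(d-1)h}}{h!\,(d-1)^h}.$$
By Stirling's formula, $t_h^{1/h}\to\mathrm e$ as $h\to\infty$. The sum (5) has $(1+o(1))\,t_h(N^{d-1}/(d-2)!)^h$ terms. For $v\in C$, the number of them lying inside $C$ is given by the same formula with $s$ in place of $N$.

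*1) Moments of the scores.* We claim that there is $K_3$, depending only on $d$, such that w.v.h.p.
$$\operatorname*{avg}_{R\cap C}f_v=t_h+o(1),\qquad\operatorname*{avg}_{R\cap C}f_v^2\le h^{K_3h},\qquad\operatorname*{avg}_Rf_v^2\le2t_h\Big(\frac{\mathrm e}{1+\epsilon}\Big)^h.\tag{20}$$
By Lemma D.1, it suffices to compute the expectations.

- In the first average, only trees inside $C$ contribute. Each contributes $((p-q)/\theta)^h$, for a total of $t_h+o(1)$.
- In the second, pairs of trees form $h^{O(h)}$ patterns. By (∗), each contributes at most $K_d^{2h}$.
- In the third, consider a pattern with a red edge, and place that edge first. It has at most $\sum_bs_b^d=\phi Ns^{d-1}$ placements, so the pattern contributes $O(\phi)=o(1)$ to the average. If all edges are blue, the two trees coincide. These terms contribute $t_h(\sigma/\theta)^{2h}+o(1)$.

Replacing $q$ by the nearest grid value changes every $f_v$ by $O(N^{-h})$. The two inequalities in (20) hold with room to spare, so (20) also holds for the computed scores. We now write $f_v$ for these.

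*2) An enriched superlevel set.* Let $y(\tau)$ be the fraction of $R\cap C$ with $f_v\ge\tau$, and let $\bar\tau=h^{K_3h}$. Every real number $f$ satisfies
$$f\le1+\int_1^{\bar\tau}\mathbb 1\{f\ge\tau\}\,d\tau+f^2/\bar\tau.$$
Averaging and using (20) gives $\int_1^{\bar\tau}y(\tau)\,d\tau\ge t_h-3$. For large $h$, some $\tau\in[1,\bar\tau]$ therefore has $\tau y(\tau)\ge t_h/h^2$.

Let $S=\{v\in R:f_v\ge\tau\}$, $s'=|S\cap C|$ and $N'=|S|$. The choice of $\tau$ and the third bound in (20) give
$$s'\ge\frac{s\,t_h}{2h^3\tau},\qquad N'\le\frac{2Nt_h}{\tau^2}\Big(\frac{\mathrm e}{1+\epsilon}\Big)^h.$$
Hence $s'\ge s/K_4$ for a constant $K_4=K_4(d,h)$, and
$$\frac{s'^2/N'}{s^2/N}\ge\frac{t_h(1+\epsilon)^h}{8h^6\mathrm e^h}.$$
Fix $h=h(d,\epsilon)$ so large that the right side is at least $10$.

*3) Restriction to $S$.* The scores depend only on edges with at most one node in $R$. Conditionally on $R$ and the scores, the hypergraph on $S$ is therefore a block model with the same $p,q$ and with communities $C_b\cap S$. These have at most $K_4s'$ nodes each. The parameters of $C\cap S$ satisfy $\theta'=\Omega(\theta)\gg\log N'$ and
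$$\frac{\theta'^2}{\sigma'^2}\ge(1-o(1))\,10^{d-1}\,\frac{\theta^2}{\sigma^2}\ge2.$$

Apply Lemma VI.2 to this model with $K=\max\{K_4,30/\epsilon\}$. Since $N'\ge N^\epsilon/K_4$, with probability $1-O(N^{-30})$ the family $\mathcal W(S)$ contains a $\gamma'$-window for $C\cap S$, where $\gamma'$ is a constant. That set is a $(\gamma'/K_4)$-window for $C$. ∎
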